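# Random Linear Network Coding: How Many Bits Must a Curious Node Guess?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over a large field, a node holding $r$ random linear combinations of $K$ source packets must guess $K-r$ whole packets to decode another one. We let it guess an arbitrary function of each of the other packets, and count bits. Consider a single source of uniform packets, fixed $K$, rank $2\le r\le K-3$, and coding over $\mathbb F_{2^m}$ with $m\to\infty$. We prove that, with high probability and for every packet length, the cheapest guess that determines a packet costs
$$\frac{K-1}{r}+\Theta\big(m^{-1/N}\big),\qquad N=(r-1)(K-r-2),$$
packet lengths. The upper bound adapts interference alignment. Our main result is the matching lower bound, which holds for nonlinear guesses. The same formula gives the repair bandwidth of a random scalar linear code. We also treat complete directed acyclic graphs, and show that a non-explicit keyless precoder restores the level $K-r$ asymptotically.

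## I. Introduction

A relay that forwards packets can read them. A relay in a coded network sees only mixtures, and may be unable to read anything until it learns part of the data by other means. The amount of outside knowledge that it needs measures the protection offered by coding.

Cai and Yeung [1] obtained perfect secrecy against wiretappers by spending rate on keys. Bhattad and Narayanan [2] and Silva and Kschischang [3] protect individual packets without keys, against an adversary who may guess some of the data. Lima, Médard and Barros [4] ask what random linear network coding [5] provides by itself against "nice but curious" intermediate nodes. Their *algebraic security* counts the symbols that a node must guess to decode one more. Over a large field $\mathbb F_{2^m}$, this is $K-r$ for a node of rank $r$.

We ask whether this guarantee can be strengthened from $K-r$ whole packets to the same number of bits, spread over the packets in any way.

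**Example 1.** Let $X_1,\dots,X_4\in\mathbb F_4=\{0,1,\omega,\omega^2\}$, and let a node receive $X_1+X_2+X_3$ and $\omega X_1+X_2+X_4$. It must guess two whole symbols, or four bits, to decode a third. However, the three bits $\operatorname{Tr}X_2,\operatorname{Tr}X_3,\operatorname{Tr}X_4$ reveal $\operatorname{Tr}X_1$ and $\operatorname{Tr}(\omega X_1)$, and hence $X_1$.

This is a storage repair scheme of the kind found by Wu and Dimakis [6]. In general, the curious node faces the repair problem for a code with $r$ parity checks, whose cut-set bound is $(K-1)/r$ packets [7]. Cadambe et al. [8] approach this bound with random vector codes, using asymptotic interference alignment [9]. Repair of scalar codes over subfields was developed in [10], [11], and specially designed Reed–Solomon codes attain the bound [12].

Less is known about how far a given code must stay from it. The lower bounds in [11]–[14] concern linear schemes, and Guruswami and Wootters [11] ask how much nonlinear schemes can gain. For symmetric nonlinear repair over prime fields, Con and Tamo [15] improve the cut-set bound by a number of bits that does not grow with the field. In the related setting of interference channels, $m$ plays the role of channel diversity [16]. There, Li and Özgür [17] prove a gap of order at least $m^{-1/2}$ for linear schemes with four or more users, which does not match the known constructions. We know of no earlier determination of the second-order term for random scalar codes, even for linear repair.

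This paper contributes three things, for a single source and fixed $K$.

- *A Converse for Arbitrary Guesses:* We prove a strict improvement of the cut-set inequality for MDS codes with $2\le r\le K-3$ whose cross-ratios generate $\mathbb F_{2^m}$ (Theorem 1).
- *The Bitwise Security of Random Coding:* For these ranks, and with high probability, the level exceeds $(K-1)/r$ by exactly the order $m^{-1/N}$ (Theorem 2). Nonlinear guesses can therefore improve only the constant in the second term.
- *Complete Graphs and a Remedy:* We evaluate the level on the graphs studied in [4] (Theorem 3). A random public permutation at the source restores $K-r$ packets, up to a logarithmic number of bits (Theorem 4).

The converse uses the entropic polynomial Freiman–Ruzsa theorem [18] to reduce arbitrary guesses to a nearly invariant subspace, an object also central to [17]. It then applies Petridis's method for Plünnecke inequalities [19], whose linear analogue is due to Lecouvey [20]. Earlier converses based on sumset inequalities include [21], [22].

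Section II fixes the model, Section III proves the main bounds, and Section IV treats complete graphs. Section V concludes.

## II. Problem Setup

The network is an acyclic directed graph with one source. The source holds independent uniform packets $X_1,\dots,X_K\in\mathbb F_q^L$, where $q=2^m$. A packet has $\ell=mL$ bits, and $L=1$ gives single symbols. Every edge carries a linear combination of the packets available at its origin. The coefficients are independent, uniform in $\mathbb F_q$, and public.

A node $v$ observes $O=M_vX$, where the rows of the partial transfer matrix $M_v$ are the coding vectors of its incoming edges. Let $r=\operatorname{rank}M_v$, with $1\le r\le K-1$. We call $v$ an *MDS node* if every $r$ columns of $M_v$ are independent. In that case, given any value of $O$, every $K-r$ packets are independent and uniform, and they determine the others.

Entropies are in bits and are computed with the coefficients fixed. Subspaces and dimensions are over $\mathbb F_2$ unless stated otherwise. For subspaces $A\subseteq\mathbb F_q$ and $E\subseteq\mathbb F_q^L$, we write $AE$ for the span of all products, and define the powers $A^g$ accordingly. Orthogonal complements refer to the form $\operatorname{Tr}\langle x,y\rangle$, where $\operatorname{Tr}$ is the trace to $\mathbb F_2$. Thus $(aE)^\perp=a^{-1}E^\perp$ for $a\ne0$. Implied constants depend only on $K$.

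## III. Bitwise Security of Random Linear Network Coding

### A. Bitwise security

**Definition 1 (Bitwise Security Criterion).** A *guess* for the target $X_i$ is a family $Y=(Y_j)_{j\ne i}$, where $Y_j=\varphi_j(X_j)$. The functions $\varphi_j$ are arbitrary and may depend on the coding coefficients. We put
$$\operatorname{cost}(Y)=\sum_{j\ne i}H(Y_j).$$
The guess *decodes* if $X_i$ is a function of $(O,Y)$. The *bitwise security* $\beta(v)$ is the minimum of $\operatorname{cost}(Y)/\ell$ over all targets and all guesses that decode.

A guess may equally be read as side information leaked from individual packets. Functions of the target, and joint functions of several packets, are excluded because they would amount to guessing the target itself.

The cost never exceeds the number of bits used to write the $Y_j$, and for surjective linear $\varphi_j$ the two agree. If each $\varphi_j$ must be constant or the identity, the minimum at an MDS node is $K-r$. This is the quantity $K\Delta_S(v)$ of [4].

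### B. Security Characterization

Let $v$ be an MDS node, and put $k=K-1-r$. Call the target $Z$, and call the other packets $T_1,\dots,T_k,P_1,\dots,P_r$. Row reduction brings the observation to the form
$$O_i=P_i+\gamma_iZ+\sum_{j=1}^k a_{ij}T_j,\qquad 1\le i\le r,\tag{1}$$
with nonzero coefficients. Rescaling a packet changes neither the available guesses nor their costs. For $k\ge1$ we may therefore arrange that $a_{i1}=a_{1j}=1$.

The remaining $N=(r-1)(k-1)$ coefficients $a_{ij}$ are the *cross-ratios*. Let $A\subseteq\mathbb F_q$ be the span of $1$ and the cross-ratios. We write a guess as $Y=(U,W)$, where $U_j$ is a function of $T_j$ and $W_i$ is a function of $P_i$.

We need four lemmas, whose proofs are in the Appendix.

**Lemma 1.** *Conditioned on having rank $r$, a node is MDS with probability $1-O(1/q)$. For $k\ge1$ and a fixed target, the joint law of the $\gamma_i$ and the cross-ratios is then within $O(1/q)$ of uniform on $\mathbb F_q^{r+N}$ in total variation.*

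**Lemma 2.** *Let $v$ be MDS, and condition on any value of $O$. For a guess $Y$, put $h=\operatorname{cost}(Y)/(K-1)$ and $t=rh-I(Z;Y)$. Then $t\ge0$. If $r,k\ge2$, then also*
$$|H(Y_j)-h|\le Kt/2\ \text{ for all } j,\qquad H(W\mid Z,U)\le Kt.$$

The inequality $t\ge 0$ is the cut-set bound.

**Lemma 3.** *Let $A\subseteq\mathbb F_q$ be a subspace with $1\in A$ and $A^D=\mathbb F_q$, where $D\ge1$. Let $E\subseteq\mathbb F_q^L$ be a subspace with $\dim AE\le\dim E+s$. Then some subspace $E'\subseteq E$ satisfies*
$$\dim E-\dim E'\le3Ds,\qquad \dim(\mathbb F_qE')\le\tfrac75\dim E.$$

**Lemma 4.** *If a subspace $F\subseteq\mathbb F_q$ has dimension greater than $m/2$, then $F^2=\mathbb F_q$, and $F+cF=\mathbb F_q$ for some $c\in\mathbb F_q$.*

For laws $\mu,\nu$ on $\mathbb F_2^\ell$ and independent $X\sim\mu$, $X'\sim\nu$, the *Ruzsa distance* is
$$d(\mu,\nu)=H(X+X')-\tfrac12H(X)-\tfrac12H(X').$$
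It satisfies the triangle inequality [18] and is preserved by applying an invertible linear map to both laws. We identify a subspace $V$ with the uniform law on it. Since $H(X+X')\ge\max\{H(X),H(X')\}$, and $H(X+X')=\dim V+H(X\bmod V)$ when $\nu=V$, we have
$$|H(X)-\dim V|\le2d(\mu,V),\qquad H(X\bmod V)\le2d(\mu,V).\tag{2}$$

We use the following theorem of Gowers, Green, Manners and Tao.

**Polynomial Freiman–Ruzsa theorem** [18, Theorem 1.8]**.** *For any laws $\mu,\nu$ on $\mathbb F_2^\ell$, there is a subspace $V$ such that both $d(\mu,V)$ and $d(\nu,V)$ are at most $6\,d(\mu,\nu)$.*

**Theorem 1.** *Let $v$ be an MDS node with $2\le r\le K-3$. Suppose that $A^D=\mathbb F_q$ for the target $Z$ and some $D\ge1$. Then, for every packet length and every guess $Y$,*
$$I(Z;O,Y)\le\Big(r-\frac1{1000KND}\Big)\frac{\operatorname{cost}(Y)}{K-1}.$$

*Proof.* Each single packet is independent of $O$. Hence $I(Z;O,Y)=I(Z;Y\mid O)$, and conditioning on $O$ does not change the cost. Fix a value of $O$, take $h,t$ from Lemma 2, and put $\tau=Kt$. It suffices to prove that $h\le1000ND\tau$.

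*Step 1: The guesses must align.* By Lemma 2,
$$H(P_i\mid Z,U)\le H(W_i\mid Z,U)+H(P_i\mid W_i)\le\ell-h+\tfrac32\tau.$$
For $j\ge2$, condition further on all the $T$'s other than $T_1$ and $T_j$. By (1), this gives
$$H(T_1+a_{ij}T_j\mid U_1,U_j)\le\ell-h+\tfrac32\tau.$$
We also have $H(T_j\mid U_j)\ge\ell-h-\tau/2$ for every $j$.

Let $\xi_j$ be the conditional law of $T_j$ given $U_j$. It is a random law, and distances involving it will be averaged over $U_j$. The triangle inequality and (2) survive this averaging. Since the pairs $(T_j,U_j)$ are independent, the last two bounds yield
$$d(\xi_1,a_{ij}\xi_j)\le2\tau\qquad(1\le i\le r,\ 2\le j\le k).\tag{3}$$

*Step 2: One subspace describes all the guesses.* As $a_{12}=1$, some value $\mu$ of $\xi_2$ has $d(\xi_1,\mu)\le2\tau$. In turn, some value $\nu$ of $\xi_1$ has $d(\nu,\mu)\le2\tau$. The polynomial Freiman–Ruzsa theorem gives a fixed subspace $V$ with $d(\mu,V)\le12\tau$. Using (3) and $a_{i1}=1$, we obtain
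$$d(\xi_1,V)\le14\tau,\qquad d(a_{ij}\xi_j,V)\le16\tau\quad\text{for all }i,j.\tag{4}$$
Put $E=V^\perp$ and $w=\dim E$. Since $H(T_1\mid U_1)=\ell-H(U_1)$, (2) and Lemma 2 give
$$|w-H(U_1)|\le28\tau,\qquad w\le h+29\tau.\tag{5}$$

Taking $i=1$ in (4) gives $d(\xi_j,V)\le16\tau$, so $d(a_{ij}\xi_j,a_{ij}V)\le16\tau$ for every $i$. Therefore $d(V,a_{ij}V)\le32\tau$. For any $a\ne0$, taking orthogonal complements shows that
$$d(V,aV)=\dim V-\dim(V\cap aV)=\dim(E+aE)-w.$$
Summing over the $N$ cross-ratios, we find
$$\dim AE\le w+32N\tau.\tag{6}$$

*Step 3: Each $W_i$ is nearly determined by $P_i\bmod V$.* Write $\bar P_i=P_i\bmod V$, which has entropy $w$. By (1), (2) and (4),
$$H(\bar P_i\mid Z,U)\le\sum_jH(a_{ij}T_j\bmod V\mid U_j)\le32k\tau.$$
Moreover, $H(P_i\mid Z,U)\ge H(T_1\mid U_1)$, so $I(P_i;Z,U)\le H(U_1)$. Both $W_i$ and $\bar P_i$ are functions of $P_i$, and hence
$$H(W_i,\bar P_i)\le I(P_i;Z,U)+H(W_i,\bar P_i\mid Z,U)\le H(U_1)+\tau+32k\tau.$$
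Subtracting $w$ and using (5),
$$H(W_i\mid\bar P_i)\le(29+32k)\tau\le32K\tau.\tag{7}$$

*Step 4: The target aligns too.* Apply Lemma 3 to (6), and let $S=\mathbb F_qE'$. The quotient map $\rho:\mathbb F_q^L\to\mathbb F_q^L/S^\perp$ is $\mathbb F_q$-linear, and
$$H(\rho(Z))=\dim S\le\tfrac75w.$$
Knowing $\bar P_i$ is equivalent to knowing $\operatorname{Tr}\langle x,P_i\rangle$ for all $x\in E$, and $\rho(P_i)$ determines these bits for $x\in E'$. Thus
$$H(\bar P_i\mid\rho(P_i))\le\dim E-\dim E'\le96ND\tau.\tag{8}$$

Let $\Lambda=(\rho(Z),T_1,\dots,T_k)$. It determines $U$. By (1) and the $\mathbb F_q$-linearity of $\rho$, it also determines every $\rho(P_i)$. From (7) and (8),
$$rh-t=I(Z;Y)\le I(Z;\Lambda)+H(W\mid\Lambda)\le\tfrac75w+r(32K+96ND)\tau.$$
Now use (5), $t\le\tau/5$ and $r\ge2$ to get
$$\tfrac3{10}rh\le\big(r-\tfrac75\big)h\le r(21+32K+96ND)\tau.$$
Finally, $N\ge K-4\ge K/5$. Hence $h\le\frac{10}3\cdot277\,ND\tau\le1000ND\tau$. ∎

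For random coefficients, this inequality has the right order.

**Theorem 2.** *For every $K$ there are constants $C$ and $m_0$ with the following property. Let $m\ge m_0$, let $v$ be a node of any single-source acyclic network, and condition on $v$ having rank $r$. With probability at least $1-q^{-1/3}$, the following holds for all $L$.*

1. *If $2\le r\le K-3$ and $N=(r-1)(K-r-2)$, then*
$$\frac{m^{-1/N}}{2000K^2N^2}\ \le\ \beta(v)-\frac{K-1}r\ \le\ C\,m^{-1/N}.$$
2. *If $r=K-2$, then $0\le\beta(v)-(K-1)/r\le C/m$.*
3. *If $r=1$ or $r=K-1$, then $\beta(v)=(K-1)/r$.*

*The upper bounds are achieved by $\mathbb F_2$-linear guesses.*

*Proof.* By Lemma 1, at a cost of $O(1/q)$ in probability, we may assume that $v$ is MDS and treat the $\gamma_i$ and the cross-ratios as independent and uniform. Lemma 2 gives $\beta(v)\ge(K-1)/r$. Guessing whole packets gives $\beta(v)\le K-r$. This proves part 3.

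For part 1, note that any $s$ distinct monomials of degree at most $g$ in these variables take $\mathbb F_2$-dependent values with probability at most
$$2^sg/q.\tag{9}$$
Indeed, each nonempty subsum vanishes with probability at most $g/q$, by the Schwartz–Zippel lemma. The space $A^g$ is spanned by the monomials of degree at most $g$ in the cross-ratios. Their number $s_g=\binom{N+g}N$ satisfies
$$(1+g/N)^N\le s_g\le(g+1)^N.$$

*Lower bound.* Take $g=\lfloor Nm^{1/N}\rfloor$, so that $s_g\ge m$. Applying (9) to $\lfloor m/2\rfloor+1$ monomials shows that $\dim A^g>m/2$ for all $K$ targets, except with probability $2^{-m/2+o(m)}$. By Lemma 4, Theorem 1 then applies with $D=2g$.

A guess that decodes has $I(Z;O,Y)=\ell$. With $\eta=1/(1000KND)$, we conclude that
$$\beta(v)\ge\frac{K-1}{r-\eta}\ge\frac{K-1}r+\frac\eta K\ge\frac{K-1}r+\frac{m^{-1/N}}{2000K^2N^2}.$$

*Upper bound.* We use the monomial spaces of [8], [9], in the trace form of [11]. Now let $g$ be least with $rs_g>m/2$. Then $g=\Theta(m^{1/N})$, and
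$$s_{g+1}\le(1+N/g)^2s_{g-1}\le\frac m{2r}\big(1+O(m^{-1/N})\big).$$
Put $E_0=A^g$ and $F=\sum_i\gamma_iE_0$. By (9), $\dim F=rs_g>m/2$ except with probability $2^{-m/2+o(m)}$. Choose $c$ by Lemma 4 and put $E=E_0+cE_0$. Then
$$\sum_i\gamma_iE=\mathbb F_q,\qquad \dim E\le\dim AE\le2s_{g+1}.$$

In each of the $L$ coordinates, guess $\operatorname{Tr}(xP_i)$ for $x$ in a basis of $E$, and $\operatorname{Tr}(xT_j)$ for $x$ in a basis of $AE$. For every $x\in E$ and every $i$, the node can then compute
$$\operatorname{Tr}(x\gamma_iZ)=\operatorname{Tr}(xO_i)+\operatorname{Tr}(xP_i)+\sum_j\operatorname{Tr}(xa_{ij}T_j).$$
These values determine $Z$. The cost is at most $2(K-1)s_{g+1}L$, which proves part 1.

For part 2 we have $k=1$ and $A=\mathbb F_2$. Take for $E_0$ any fixed subspace of dimension $s=\lfloor m/(2r)\rfloor+1$. Each nontrivial relation $\sum_i\gamma_ix_i=0$ with $x_i\in E_0$ has probability $1/q$. So $\dim F=rs>m/2$ except with probability at most $2^{rs}/q$, and the same construction costs at most $2(K-1)sL$.

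In every case, the total failure probability is below $q^{-1/3}$ for large $m$. ∎

Both bounds were proved for each fixed value of $O$. Taking $O=0$, they give the bandwidth needed to repair one symbol of a uniformly random $[K,K-r]$ linear code from all the others, with arbitrary helper functions.

## IV. Bitwise Security of the Complete Graph

Consider the complete acyclic directed graph on nodes $v_1,\dots,v_n$, with source $v_1$ and sink $v_n$. The prescription of [4] is to transmit at the max-flow $K=n-1$. Node $v_j$ must then guess $n-j$ whole packets.

**Theorem 3.** *Fix $n$, let $K=n-1$, and let $m\to\infty$. With high probability, every intermediate node satisfies $\beta(v_j)=\frac{n-2}{j-1}+o(1)$. For $3\le j\le n-3$,*
$$\beta(v_j)=\frac{n-2}{j-1}+\Theta\Big(m^{-1/((j-2)(n-j-2))}\Big).$$

*Proof.* Node $v_j$ has $j-1$ incoming edges. Routing distinct packets along its direct edge and its $j-2$ two-hop paths from the source gives it rank $j-1$. Some minor of $M_{v_j}$ of that order is therefore a nonzero polynomial in the coefficients, of degree bounded in terms of $n$. Hence $r=j-1$ with probability $1-O(1/q)$. Apply Theorem 2 and take a union bound over $j$. ∎

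In the limit, every intermediate node with $j\ge n/2$ has level at most $2$, although its algebraic security can be as large as $n/2$ packets. The limit is approached slowly. For $n=22$ and $j=11$, the node needs $11$ whole packets, whereas its bitwise level is $2+\Theta(m^{-1/81})$.

Multiplying the packets by a fixed invertible matrix over $\mathbb F_q$ cannot help, because it leaves the law of $M_v$ unchanged. Suppose instead that the source sends $\pi(X)$, where $\pi$ is a public permutation of $(\mathbb F_q^L)^K$. The sink inverts $\pi$, so no key is needed and no rate is lost.

**Theorem 4.** *Fix $K$, let $\ell\to\infty$, and choose $\pi$ uniformly. With probability tending to one, the following holds for every matrix $M$ of rank $1\le r\le K-1$ and every target. From $M\pi(X)$ and any guess taking at most $2^B$ values, the target is recovered with probability at most*
$$15\cdot2^{-\ell}+2\ell\cdot2^{B-(K-r)\ell}.$$

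*Proof.* Put $Q=2^\ell$. We may assume that $M$ has $r$ rows. A value of the guess confines the non-target packets to a product set $R$, and selects a decoder $\psi:(\mathbb F_q^L)^r\to\mathbb F_q^L$. Fix $M$, the target, $R$ and $\psi$.

The sets $\Omega_z=\{y:\psi(My)=z\}$ partition the message space. A message $x$ with target packet $z(x)$ is decoded correctly exactly when $\pi(x)\in\Omega_{z(x)}$. Over the $Q|R|$ messages consistent with $R$, the sizes $|\Omega_{z(x)}|$ sum to $|R|Q^K$.

Any $u\le Q^K$ distinct messages have at least $(Q^K/e)^u$ equally likely tuples of images. So the probability that at least $u$ of the consistent messages are decoded correctly is at most
$$\frac{(|R|Q^K)^u}{u!\,(Q^K/e)^u}\le\Big(\frac{e^2|R|}u\Big)^u.$$
For $u>Q^K$ the probability is zero. Taking $u=15|R|+2\ell Q^r$, it is at most $2^{-2\ell Q^r}$.

For each $r$ there are $K$ targets, at most $Q^{K^2}$ matrices, at most $2^{KQ}$ product sets, and $2^{\ell Q^r}$ decoders. The union bound therefore tends to zero. Outside this exceptional event, summing over the values of the guess shows that at most $15Q^{K-1}+2^B\cdot2\ell Q^r$ of the $Q^K$ messages are decoded correctly. ∎

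With this precoder, a node of rank $r$ needs $(K-r)\ell-\log_2\ell-O(1)$ bits even to succeed with probability $1/2$. This holds on the complete graph and on every other single-source network.

## V. Conclusions

The algebraic security of [4] is exact for whole-packet guesses, but it does not extend to bits. For one source, fixed $K$ and large binary fields, the bitwise level tends to $(K-1)/r$, which is smaller by a factor of up to about $K/4$. For $2\le r\le K-3$, the number of cross-ratios sets the speed of convergence, and nonlinear guesses cannot improve its order.

Our bounds do not determine the level when $K$ is large and the field is small. It also remains open whether the precoder of Theorem 4 can be made explicit and efficient.

## Appendix

### Proof of Lemma 1

Write $M_v=GM_0$, where $M_0$ is the uniform matrix of coding vectors leaving the source and $G$ depends only on the other coefficients. Right multiplication by a fixed invertible matrix preserves the law of $M_0$. Given its dimension, the row space of $M_v$ is therefore uniform.

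Any given $r$ columns are then independent with probability at least $\prod_{i=1}^r(1-q^{-i})=1-O(1/q)$. A union bound proves the first claim.

Conditioned only on independence of the columns of $P_1,\dots,P_r$, row reduction gives independent uniform coefficients $\gamma'_i$ for $Z$ and $b_{ij}$ for $T_j$. Fix nonzero values of all $b_{i1}$ and $b_{1j}$. Rescaling gives
$$a_{ij}=\frac{b_{11}b_{ij}}{b_{i1}b_{1j}},\qquad \gamma_i=\frac{b_{11}\gamma'_i}{b_{i1}}.$$
The $\gamma_i$ and the $a_{ij}$ with $i,j\ge2$ are thus independent and uniform. Conditioning further on the MDS property changes their law by $O(1/q)$. ∎

### Proof of Lemma 2

Put $\delta_j=H(Y_j)-h$, so that $\sum_j\delta_j=0$. Let $R$ be a set of $r$ non-target indices. The other $k$ non-target packets are jointly independent of $Z$, so
$$I(Z;Y)=I(Z;Y_R\mid Y_{R^c})\le\sum_{j\in R}H(Y_j)-H(Y_R\mid Z,Y_{R^c}).$$
It follows that
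$$0\le H(Y_R\mid Z,Y_{R^c})\le t+\sum_{j\in R}\delta_j.\tag{10}$$
Averaging over all $R$ gives $t\ge0$.

Now let $r,k\ge2$. Averaging (10) over the sets that avoid $j$ gives $\delta_j\le(K-2)t/r$. Averaging over those that contain $j$ gives $\delta_j\ge-(K-2)t/k$. Hence $|\delta_j|\le Kt/2$.

Finally, let $R$ index $P_1,\dots,P_r$. Then (10) gives $H(W\mid Z,U)\le t+(K-2)t\le Kt$. ∎

### Proof of Lemma 3

Let $\lambda=1+1/(3D)$. Among the subspaces $E'\subseteq E$, choose one minimizing
$$f(E')=\dim AE'-\lambda\dim E'.$$
Since $1\in A$,
$$-(\lambda-1)\dim E'\le f(E')\le f(E)\le s-(\lambda-1)\dim E.$$
This proves the first bound.

Following [19], [20], we show by induction on $\dim C$ that every subspace $C\subseteq\mathbb F_q$ satisfies
$$\dim ACE'\le\lambda\dim CE'.\tag{11}$$
This is clear for $C=0$. Suppose that we adjoin an element $c\notin C$, and let $G=\{x\in E':cx\in CE'\}$. The dimension of $CE'$ grows by exactly $\dim E'-\dim G$. Because $cAG\subseteq ACE'\cap cAE'$, the dimension of $ACE'$ grows by at most
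$$\dim AE'-\dim AG\le\lambda(\dim E'-\dim G),$$
where we used $f(E')\le f(G)$. This proves (11).

Applying (11) to $C=\mathbb F_2,A,\dots,A^{D-1}$ yields
$$\dim\mathbb F_qE'\le\lambda^D\dim E'\le e^{1/3}\dim E\le\tfrac75\dim E.\qquad∎$$

### Proof of Lemma 4

Let $G=F^\perp$, so that $\dim G<m/2$. If $F^2\ne\mathbb F_q$, some $c\ne0$ has $\operatorname{Tr}(cxy)=0$ for all $x,y\in F$. Then $cF\subseteq G$, which the dimensions forbid.

There are at most $(|G|-1)^2<q-1$ ratios of nonzero elements of $G$. Choose $c\ne0$ that is not such a ratio. Then $(F+cF)^\perp=G\cap c^{-1}G=0$. ∎
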